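# A Self-tuning Parallel ADMM for Multiple-block Convex Programming: The Optimally Tuned Complexity Bound up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a sum of $m$ convex functions under linear constraints. Parallel variants of the alternating direction method of multipliers (ADMM) use proximal parameters that grow with $m$, and regrouping reduces these parameters only by adding sequential phases. The best parameters depend on the distance from each block to the unknown solution. We propose a fully parallel method that needs none of these distances and solves one ordinary proximal subproblem per block per iteration. Its iteration bound is within a polylogarithmic factor of the standard ergodic bound with all proximal and penalty parameters optimized in hindsight. Accuracy is measured by an exact penalty function with given weights. The method requires a starting point at which the functions are subdifferentiable and an upper bound on one logarithm of the data. A randomized implementation succeeds with high probability and uses polylogarithmically many matrix-vector products per iteration. For every constraint matrix of the form $(\bar A\otimes I,-I)$, with sufficiently large identity factors, we prove a lower bound that matches up to logarithms for splitting methods with linear updates, whatever regrouping they use.

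**Key Words:** Convex programming, Alternating direction method of multipliers, Parallel computing, Adaptive parameters, Diagonal preconditioning, Iteration complexity

## 1 Introduction

We study the separable model

$$\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax=\sum_{i=1}^mA_ix_i=b\Big\},\tag{1.1}$$

where each $\theta_i:\mathbb R^{n_i}\to(-\infty,+\infty]$ is closed, proper and convex, and $0\ne A_i\in\mathbb R^{\ell\times n_i}$. Constraints on a single block are included in $\theta_i$. The functions are accessed only through subproblems

$$\arg\min_{x_i}\Big\{\theta_i(x_i)+\frac\tau2\|x_i-a\|^2\Big\},\qquad \tau>0.\tag{1.2}$$

To measure accuracy, divide the rows of $A$ into $q$ groups, fix weights $\rho_j>0$, and put

$$F(x)=\theta(x)+\sum_{j=1}^q\rho_j\|(Ax-b)_j\|.\tag{1.3}$$

The cases $q=1$ and $q=\ell$ give the Euclidean and the weighted $l_1$ norm of the residual. Suppose that the Lagrange function $L(x,\lambda)=\theta(x)-\lambda^T(Ax-b)$ has a saddle point $(x^*,\lambda^*)$ with $\|\lambda_j^*\|\le\rho_j/2$. Then $x^*$ minimizes $F$, and $F(x)-F(x^*)\le\epsilon$ implies

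$$|\theta(x)-\theta(x^*)|\le\epsilon,\qquad \sum_j\rho_j\|(Ax-b)_j\|\le2\epsilon.$$

The direct sequential extension of ADMM to (1.1) can diverge [3]. The fully parallel extension converges with proximal parameters of order $m$ [4, 7], which makes its steps short. Fu, He, Wang and Yuan [6] therefore regroup the variables, visit the groups in sequence, and correct the result by Gaussian back substitution. Their parameters depend only on the group sizes or, in the linearized version, on the spectral norms of the groups. They leave the choice of groups and the estimation of these norms to the user [6, Remarks 3.1 and 8.1].

Behind these choices lies a more general question: how much damping does each block need? Give block $i$ its own proximal parameter $\tau_i$, and give row group $j$ its own penalty $\beta_j$. The linearized parallel scheme is then the diagonally preconditioned primal-dual method [2, 17]. Under the condition

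$$\operatorname{diag}(\tau_iI)\succeq A^T\operatorname{diag}(\beta_jI)A,\tag{1.4}$$

its standard error bound after $K$ iterations from $(x^0,0)$ is

$$\frac1{2K}\Big(\sum_i\tau_ir_i^2+\sum_j\frac{\rho_j^2}{\beta_j}\Big),\qquad r_i:=\|x_i^*-x_i^0\|.\tag{1.5}$$

Minimizing (1.5) requires the $m$ unknown distances $r_i$. Any choice made without them can lose a factor of order $\sqrt m$ in this bound (Section 6).

We show that this loss can be reduced to logarithms, for every matrix $A$. Define

$$\mathcal N=\max\big\{\lambda^TAx\ \big|\ \|x_i\|\le r_i,\ \|\lambda_j\|\le\rho_j\ \text{ for all } i,j\big\}.\tag{1.6}$$

By the Cauchy-Schwarz inequality, $\mathcal N/K$ is at most (1.5) for **every** choice of parameters satisfying (1.4). Our main result is the following.

**Theorem 1.1.** *There are absolute constants $C_0,C,c>0$ with the following property. Let $x^*$ minimize $F$, let $h_i:=\operatorname{dist}(0,\partial\theta_i(x_i^0))<\infty$ for all $i$, and put $H=\sum_ih_ir_i$. Run Algorithm 1 of Section 3 with an accuracy $\epsilon>0$, a sample size $s$, and a number*

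$$\Lambda\ge C_0\log\Big(2m\ell\Big(1+\frac{\mathcal N+H}{\epsilon}\Big)\Big).\tag{1.7}$$

*If $K\ge C\Lambda^{7/2}(1+\mathcal N/\epsilon)$, then its output satisfies $F(\bar x^K)-F(x^*)\le\epsilon$ with probability at least $1-2K(m+q)e^{-cs}$. Each iteration solves one subproblem (1.2) per block, all in parallel, and uses $O(s\log 2\ell)$ products of $A$ or $A^T$ with a vector.*

Theorem 5.1 gives the corresponding lower bound.

Several earlier results are related.

- Adaptive rules for ADMM include self-adaptive penalties [8], increasing proximal terms [4], and block-wise backtracking [14]. To our knowledge, none is proved to compete with the minimum of (1.5).
- Coordinate-wise adaptive methods [5] learn a diagonal scaling when a box containing the solution is given. Multidimensional backtracking [12] competes with the best diagonal preconditioner for smooth strongly convex minimization, but loses the square root of the dimension.
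- Mirror prox [9, 15] obtains $l_1$-type dependence on the distances. Its geometry is fixed in advance, and its subproblems are in general not of the form (1.2).
- When the multiplier ranges over a box, area convexity [18] gives an $O(1/K)$ rate for box-simplex games in terms of absolute column sums. The quantity $\mathcal N$ is at most this entrywise quantity, and it also accounts for cancellation in $A$.

We borrow two ideas. Letting a step size grow with observed progress comes from parameter-free learning [10, 16]. Controlling a matrix norm through a trace potential comes from algorithms for positive semidefinite programs [1, 11].

The paper is organized as follows. Section 2 collects preliminaries, and Section 3 presents the algorithm. Section 4 establishes its basic properties. Section 5 proves the upper and lower bounds. Section 6 discusses special cases, Section 7 gives a simplified deterministic version, and Section 8 concludes.

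## 2 Preliminaries

### 2.1 Notation

By translating the variables and scaling the rows, we assume in Sections 2-4, 5.1 and 7 that $x^0=0$ and $\rho_j=1$. This changes neither $\mathcal N$ nor $H$. With $\mathcal Y=\{\lambda\mid\|\lambda_j\|\le1\text{ for all }j\}$, we have $F(x)=\max_{\lambda\in\mathcal Y}L(x,\lambda)$.

For a matrix $Y$ with $\ell$ rows, $Y_j$ is its $j$-th row group. The index $i$ always refers to a block of variables. The letter $C$ denotes absolute constants that do not depend on $C_0$.

### 2.2 Some Properties

We use the Lieb-Thirring inequality [13]: for positive semidefinite $P,R$ and an integer $p\ge1$,

$$\operatorname{tr}(P^{1/2}RP^{1/2})^p\le\operatorname{tr}(P^pR^p).\tag{2.1}$$

We also use a consequence of Bernstein's inequality [19, Section 2.8]. If $G\in\mathbb R^{\ell\times s}$ has independent $N(0,1/s)$ entries and $B$ is fixed, then with probability at least $1-2e^{-cs}$,

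$$0.99\|B\|_F^2\le\|BG\|_F^2\le1.01\|B\|_F^2.\tag{2.2}$$

The next lemma is a block form of Grothendieck's inequality. Its proof is the standard truncation argument [19, Section 3.5].

**Lemma 2.1.** *For every matrix $Y$ with $\ell$ rows,*

$$\sum_ir_i\|A_i^TY\|_F\le6\,\mathcal N\max_j\|Y_j\|_F.$$

**Proof.** Let $\mathcal G<\infty$ be the supremum of $\mathbb E\,\lambda^TAx$ over random vectors with $\mathbb E\|\lambda_j\|^2\le1$ and $\mathbb E\|x_i\|^2\le r_i^2$. Only second moments matter, so we may take $(\lambda,x)$ centered Gaussian.

Project $\lambda_j$ and $x_i$ onto the balls of radii $\sqrt3$ and $\sqrt3r_i$, obtaining $\hat\lambda_j$ and $\hat x_i$. Since $(u-\sqrt3)_+\le u^2/(4\sqrt3)$ and $\mathbb E\|\lambda_j\|^4\le3$, we have $\mathbb E\|\lambda_j-\hat\lambda_j\|^2\le1/16$. Similarly, $\mathbb E\|x_i-\hat x_i\|^2\le r_i^2/16$. Hence

$$\mathbb E\,\lambda^TAx=\mathbb E\,\hat\lambda^TA\hat x+\mathbb E\,(\lambda-\hat\lambda)^TAx+\mathbb E\,\hat\lambda^TA(x-\hat x)\le3\mathcal N+\mathcal G/2,$$

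and so $\mathcal G\le6\mathcal N$. Now normalize $\max_j\|Y_j\|_F=1$. With $g$ standard Gaussian, take $\lambda=Yg$ and $x_i=r_iA_i^TYg/\|A_i^TY\|_F$, where $x_i=0$ if the denominator vanishes. □

## 3 The Self-tuning Parallel ADMM

### 3.1 Motivation

Block $i$ carries two nondecreasing numbers, a *budget* $W_i$ and a *price* $\mu_i$. Its proximal parameter is $\tau_i=\mu_i^2/W_i$. Row group $j$ carries a nondecreasing inverse penalty $e_j$. For a step size $\alpha\in(0,1]$, define

$$D=\operatorname{diag}(\tau_iI),\quad E=\operatorname{diag}(e_jI),\quad \tilde A=\alpha E^{-1/2}AD^{-1/2},\quad M=\tilde A\tilde A^T,\tag{3.1}$$

and let $\tilde A_i$ be the $i$-th column block of $\tilde A$. We shall maintain $\|M\|\le1/2$, which plays the role of (1.4).

A block increases its budget when its accumulated optimality residual exceeds its price. This lowers $\tau_i$ and may increase $\|M\|$. When $M$ becomes large, a *probe* finds the blocks and rows responsible and raises their $\mu_i$ and $e_j$.

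Two facts make this work. Every budget increase is accompanied by a proportional negative term in the error bound. Every price increase is bounded through the probe that caused it, so that Lemma 2.1 controls $\sum_ir_i\mu_i$ although the $r_i$ are unknown.

### 3.2 The New Algorithm

Let $p$ be the smallest odd integer with $p\ge10+\log_4\ell$, and put

$$\eta=10^{-6}/p,\qquad N=\lceil2\Lambda/\eta\rceil,\qquad\Gamma=540N,\qquad\alpha_k=\min\{1,\exp(k/N-\Lambda)\}.$$

Within one iteration we omit the index $k$ and mark new values by a superscript $+$.

**Algorithm 1: A self-tuning parallel ADMM for (1.1)**

**Initialization.** Set $z_i=0$, $\lambda=0$, $\mu_i=\|A_i\|_F/\sqrt\ell$ and $W_i=e_j=\epsilon/(3(m+\ell))$. For $k=0,1,\dots$, perform the following steps with $\alpha=\alpha_k$.

**Prediction.** In parallel, compute

$$\tilde x_i=\arg\min_{x_i}\Big\{\theta_i(x_i)-\lambda^TA_ix_i+\frac{\tau_i}{2\alpha}\Big\|x_i-\frac{z_i}{\tau_i}\Big\|^2\Big\}.\tag{3.2}$$

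Let $\lambda_j^+$ be the projection of $\lambda_j-\alpha(A\tilde x-b)_j/e_j$ onto the unit ball.

**Correction.** Put

$$v_i=\tau_i\tilde x_i-z_i,\quad\delta_i=\alpha A_i^T(\lambda^+-\lambda),\quad z_i'=z_i+v_i+\delta_i,\quad J_i=\frac{\sqrt{\|z_i'\|^2+\|v_i\|^2}}{\mu_i}.\tag{3.3}$$

Let $z_i^+$ be the projection of $z_i'$ onto the ball of radius $\mu_i$ about zero.

**Probe.** Draw a fresh $G$ as in (2.2). Compute $Z=M^{(p-1)/2}G$ and $\hat T=\|\tilde A^TZ\|_F^2$. If $\hat T<4^{-p}$, the probe is *inactive*, and we set $\gamma=a_i=y_j=0$. Otherwise:

1. Put $Q=Z/\sqrt{\hat T}$ and $y_j=\|Q_j\|_F^2$. Let $\gamma_1$ be the smallest positive number with $\sum_{j:\,e_j\le\gamma_1y_j}y_j\ge10^{-4}$.
2. Form $Q'$ from $Q$ by setting to zero the row groups with $e_j<\gamma_1y_j$. Put $l_i=\|\tilde A_i^TQ'\|_F^2$.
3. Put $a_i=\min\{1,\Gamma\gamma l_i/W_i\}$, where $\gamma$ is the largest number in $(0,\gamma_1]$ for which $\sum_il_ia_i\le3/4$.

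**Update.** With $g_i=\min\{1+\eta,\max\{1,J_i\}\}$, set

$$W_i^+=g_iW_i,\qquad\mu_i^+=\mu_i\sqrt{1+2\eta a_i},\qquad e_j^+=e_j+\min\{e_j,\gamma y_j\}+\frac{e_j}{12}\|\lambda_j^+-\lambda_j\|^2.\tag{3.4}$$

**Output.** Return $\bar x^K=\sigma_K^{-1}\sum_{k<K}\alpha_k\tilde x^k$, where $\sigma_K=\sum_{k<K}\alpha_k$.

**Remark 3.1.** The probe never accesses the functions $\theta_i$. It needs $O(ps)$ matrix-vector products, and $\gamma_1,\gamma$ are found by sorting. Taking $G=I$ gives a deterministic method for which the conclusion on $F(\bar x^K)$ in Theorem 1.1 always holds, at a higher cost in linear algebra.

**Remark 3.2.** The small initial step sizes ensure that the initial slopes $h_i$ affect the complexity only through the logarithm in (1.7). The numerical constants are chosen to keep the proofs short and are not practical recommendations.

## 4 Analysis

The optimality condition of (3.2) is

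$$\xi_i:=A_i^T\lambda-v_i/\alpha\in\partial\theta_i(\tilde x_i).\tag{4.1}$$

Also, $\|z_i^k\|\le\mu_i^k$ for all $k$. For a fixed $K\ge1$, write $\Delta\lambda^k=\lambda^{k+1}-\lambda^k$ and define

$$U_i=\sum_{k<K}\big(\|(z_i')^k\|-\mu_i^k\big)_+,\qquad S_i^2=\sum_{k<K}\|A_i^T\Delta\lambda^k\|^2.$$

Thus $U_i$ is the total length removed by the projections in the correction step.

### 4.1 The Prediction-Correction Inequality

**Lemma 4.1.** *Suppose that the prediction and correction steps start from $z=0$ and $\lambda=0$. Suppose that, for $k<K$, the numbers $\mu_i,e_j$ are nondecreasing, $1\le W_i^+/W_i\le\max\{1,J_i\}$, and $\|M\|\le1/2$. Then*

$$\sigma_K\big(F(\bar x^K)-F(x^*)\big)\le\sum_ir_i(\mu_i^K+U_i)-\frac12\sum_i(W_i^K-W_i^0)+2\sum_je_j^K-\frac14\sum_{k<K}\|\Delta\lambda^k\|_{E^k}^2.\tag{4.2}$$

**Proof.** By (4.1) and (3.3), $z_i'-z_i=\alpha(A_i^T\lambda^+-\xi_i)$. Convexity gives

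$$\alpha\big(L(\tilde x,\lambda^+)-L(x^*,\lambda^+)\big)\le\sum_i\langle z_i'-z_i,x_i^*-\tilde x_i\rangle.\tag{4.3}$$

Put $\Phi_i=\|z_i\|^2/(2\tau_i)$. Since $\tau_i\tilde x_i=z_i+v_i$,

$$-\langle z_i'-z_i,\tilde x_i\rangle=\frac{\|z_i\|^2-\|z_i'\|^2-\|v_i\|^2+\|\delta_i\|^2}{2\tau_i}=\Phi_i-\frac{W_iJ_i^2}2+\frac{\|\delta_i\|^2}{2\tau_i}.\tag{4.4}$$

We claim that

$$\tfrac12W_iJ_i^2\ge\Phi_i^++\tfrac12(W_i^+-W_i).\tag{4.5}$$

Let $g=W_i^+/W_i$. If $g=1$, then $\tau_i^+\ge\tau_i$ and $\|z_i^+\|\le\|z_i'\|$, which gives (4.5). If $g>1$, then $J_i\ge g$ and $\Phi_i^+\le gW_i/2$, so (4.5) follows from $g^2\ge2g-1$.

The bound $\|M\|\le1/2$ gives

$$\sum_i\frac{\|\delta_i\|^2}{2\tau_i}=\frac12\|\tilde A^TE^{1/2}\Delta\lambda\|^2\le\frac14\|\Delta\lambda\|_E^2.\tag{4.6}$$

For any $\hat\lambda\in\mathcal Y$, the projection defining $\lambda^+$ gives

$$\alpha\big(L(\tilde x,\hat\lambda)-L(\tilde x,\lambda^+)\big)\le\tfrac12\big(\|\hat\lambda-\lambda\|_E^2-\|\hat\lambda-\lambda^+\|_E^2-\|\Delta\lambda\|_E^2\big).\tag{4.7}$$

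Combine (4.3)-(4.7) and sum over $k<K$. The terms $\Phi_i-\Phi_i^+$ sum to at most zero. The vectors $z_i'-z_i$ sum to $z_i^K+\sum_k((z_i')^k-z_i^{k+1})$, whose norm is at most $\mu_i^K+U_i$. Since $e_j$ is nondecreasing and $\|\hat\lambda_j-\lambda_j^k\|\le2$, summation by parts bounds the total of the first two terms of (4.7) by $2\sum_je_j^K$.

Finally, use $L(x^*,\lambda^{k+1})\le F(x^*)$ and the convexity of $L(\cdot,\hat\lambda)$, and maximize over $\hat\lambda$. □

### 4.2 Properties of the Probe

Call an iteration *accurate* if (2.2) holds for the $m$ matrices $\tilde A_i^TM^{(p-1)/2}$ and the $q$ row groups of $M^{(p-1)/2}$. These matrices are determined before $G$ is drawn. Hence the first $K$ iterations are all accurate with probability at least $1-2K(m+q)e^{-cs}$. Through Section 5.1 we work on this event, and we take $C_0$ large enough that $\Lambda\ge10$.

**Lemma 4.2.** *At every iteration, $\operatorname{tr}M^p\le2^{-p}$, and hence $\|M\|\le1/2$. Moreover,*

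$$\sum_j\min\{e_j,\gamma y_j\}\le\frac{90}\Gamma\sum_iW_ia_i.\tag{4.8}$$

**Proof.** Initially, $\operatorname{tr}M=m\ell\exp(-2\Lambda)\le1/2$. Assume that $T:=\operatorname{tr}M^p\le2^{-p}$ at the current iteration. Put

$$M'=\sum_i\frac{\tilde A_i\tilde A_i^T}{1+2\eta a_i}\preceq M,\qquad R=E(E^+)^{-1}\preceq I.$$

Since $g_i\le1+\eta$ and $(\alpha^+/\alpha)^2\le\exp(\eta/10)$,

$$\operatorname{tr}(M^+)^p\le\exp(1.1p\eta)\operatorname{tr}(R^{1/2}M'R^{1/2})^p.\tag{4.9}$$

Accuracy gives $0.99T\le\hat T\le1.01T$. If the probe is inactive, (4.9) and (2.1) yield $\operatorname{tr}(M^+)^p\le2\cdot4^{-p}\le2^{-p}$, and (4.8) is trivial.

Suppose that the probe is active, so $T\ge4^{-p}/1.01$. Let $\mathcal T$ be a set of row groups, with coordinate projector $P$. The inequality $u^{p-1}\le16u^p+16^{1-p}$ for $u\ge0$, together with $\ell\,4^{-p}\le4^{-10}$, gives

$$\sum_{j\in\mathcal T}y_j\le\frac{1.01}{0.99}\,\frac{\operatorname{tr}(PM^{p-1})}T\le17\,\frac{\operatorname{tr}(PM^p)}T+\frac{10^{-4}}2.\tag{4.10}$$

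In particular, $\sum_jy_j\le18$. Also $\|\tilde A^TQ\|_F=1$, so $\sum_jy_j\ge2$ and $\gamma_1$ exists. Its minimality gives $\|Q-Q'\|_F^2<10^{-4}$. Therefore

$$\|\tilde A^T(Q-Q')\|_F\le0.01,\qquad\sum_il_i\ge0.98.\tag{4.11}$$

The blocks with $a_i=1$ contribute at most $3/4$ to $\sum_il_i$. Thus

$$\sum_iW_ia_i\ge\Gamma\gamma\sum_{i:\,a_i<1}l_i\ge\Gamma\gamma/5.$$

With $\sum_j\gamma y_j\le18\gamma$, this proves (4.8). It remains to show that $\operatorname{tr}(M^+)^p\le T$.

*Case 1: $\gamma=\gamma_1$.* Let $\mathcal T=\{j\mid e_j\le\gamma_1y_j\}$. On this set $e_j^+\ge2e_j$, and (4.10) gives $\operatorname{tr}(PM^p)\ge10^{-4}T/34$. By $M'\preceq M$ and (2.1),

$$\operatorname{tr}(R^{1/2}M'R^{1/2})^p\le\operatorname{tr}(M^pR^p)\le(1-10^{-4}/68)T\le(1-1.3p\eta)T.$$

*Case 2: $\gamma<\gamma_1$.* Now $\sum_il_ia_i=3/4$. By (4.11) and the triangle inequality,

$$\sum_ia_i\|\tilde A_i^TQ\|_F^2\ge(\sqrt{3/4}-0.01)^2>0.73.$$

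Accuracy then gives $\sum_ia_i\operatorname{tr}(M^{p-1}\tilde A_i\tilde A_i^T)\ge0.7T$.

Since $0\preceq M-M'\preceq2\eta M$, we can write $M'=M^{1/2}(I-B)M^{1/2}$ with $0\preceq B\preceq2\eta I$. Then

$$\operatorname{tr}(M^pB)=\operatorname{tr}\big(M^{p-1}(M-M')\big)\ge\frac{1.4\eta}{1+2\eta}T.$$

Using (2.1) and $(I-B)^p\preceq I-p(1-p\eta)B$, we obtain

$$\operatorname{tr}(R^{1/2}M'R^{1/2})^p\le\operatorname{tr}(M')^p\le(1-1.3p\eta)T.$$

In both cases (4.9) completes the induction. □

For the next two lemmas we assume that the parameters have stayed in the range

$$\max_{i,j}\big\{W_i^K/W_i^0,\ \ e_j^K/e_j^0,\ \ (\mu_i^K/\mu_i^0)^2\big\}\le\exp(\Lambda).\tag{4.12}$$

This will be verified by induction in Section 5.1.

**Lemma 4.3.** *Under (4.12), we have*

$$\sum_{k<K}\sum_j\min\{e_j^k,\gamma^ky_j^k\}\le\frac1{12}\sum_iW_i^K,\tag{4.13}$$

$$\sum_ir_i\mu_i^K\le C\Lambda\mathcal N,\qquad\sum_ir_iS_i\le C\sqrt\Lambda\,\mathcal N,\qquad\mu_i^K\le C\ell\Lambda\mu_i^0.\tag{4.14}$$

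**Proof.** We repeatedly use $u\le2\log(1+u)$ for $0\le u\le1$. By (3.4) and (4.12),

$$\sum_{k<K}\eta a_i^k\le\sum_{k<K}\log(1+2\eta a_i^k)\le\Lambda.$$

Summing (4.8), and using $W_i^k\le W_i^K$ and $\eta\Gamma\ge1080\Lambda$, gives (4.13).

For an active probe, put $Y^k=\sqrt{2\eta\Gamma\gamma}\,E^{-1/2}Q'$. Since $\alpha\le1$,

$$(\mu_i^+)^2-\mu_i^2=2\eta a_i\mu_i^2\le2\eta\Gamma\gamma\,l_i\tau_i\le\|A_i^TY^k\|_F^2.$$

Every row group retained in $Q'$ satisfies $\gamma y_j\le e_j$. For these groups,

$$\|Y_j^k\|_F^2=2\eta\Gamma\,\frac{\gamma y_j}{e_j}\le4\eta\Gamma\log\frac{e_j^+}{e_j},$$

and the other row groups of $Y^k$ vanish.

Form $Y$ by placing $I/\sqrt\ell$ and all the matrices $Y^k$ side by side. Then

$$\mu_i^K\le\|A_i^TY\|_F,\qquad\|Y_j\|_F^2\le1+4\eta\Gamma\Lambda\le C\Lambda^2.$$

Lemma 2.1 gives the first bound in (4.14). The third follows from $\|A_i^TY\|_F\le\|A_i\|_F\|Y\|_F$.

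Finally, (3.4) gives $\sum_{k<K}\|\Delta\lambda_j^k\|^2\le24\log(e_j^K/e_j^0)\le24\Lambda$. Lemma 2.1, applied to the matrix with columns $\Delta\lambda^k$, gives the second bound. □

### 4.3 The Effect of the Projections

A budget grows by a factor of at most $1+\eta$ per iteration, whereas $\|z_i'\|$ may be much larger than $\mu_i$. The next lemma controls this excess by the monotonicity of $\partial\theta_i$. It is the reason why no subproblem has to be solved twice.

**Lemma 4.4.** *Under (4.12),*

$$U_i\le2\Lambda\mu_i^K+N\big(7\mu_i^K+2\sqrt N\,S_i+3\exp(-\Lambda)h_i\big).$$

**Proof.** Fix $i$ and omit this index except on $A_i$. Call step $k$ *fast* if $J^k>1+\eta$, and *slow* otherwise.

A slow step contributes at most $(g^k-1)\mu^k\le2\mu^K\log g^k$ to $U$. By (4.12), the slow steps contribute at most $2\Lambda\mu^K$ in total.

A fast step multiplies $W$ by $1+\eta$, so there are at most $N$ fast steps. Since $\|z^k\|\le\mu^k$, each contributes at most $\|v^k\|+\|\delta^k\|\le\|v^k\|+S$. It remains to bound $\|v^k\|$.

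For any pair $\xi^\circ\in\partial\theta_i(x^\circ)$, put

$$u=\alpha_k(A_i^T\lambda^k-\xi^\circ),\qquad w=\tau^kx^\circ-z^k.$$

By (4.1), $u-v^k=\alpha_k(\xi^k-\xi^\circ)$ and $v^k-w=\tau^k(\tilde x^k-x^\circ)$. Monotonicity gives $\langle u-v^k,v^k-w\rangle\ge0$. Thus $v^k$ lies in the ball with diameter $[u,w]$, and

$$\|v^k\|\le\alpha_k\|A_i^T\lambda^k-\xi^\circ\|+\|\tau^kx^\circ-z^k\|.\tag{4.15}$$

Let $k$ be fast, and suppose first that there is a last slow step $t<k$. Then $k-t\le N$, so

$$\alpha_k/\alpha_t\le\exp(1),\qquad\|A_i^T(\lambda^k-\lambda^t)\|\le\sqrt N\,S.$$

Take $(x^\circ,\xi^\circ)=(\tilde x^t,\xi^t)$. Since $\|v^t\|\le(1+\eta)\mu^t$, the first term of (4.15) is at most $3\mu^K+\sqrt N\,S$.

For the second term, note that $\|\tilde x^t\|\le(2+\eta)W^t/\mu^t$. A price grows by a factor of at most $1+\eta$ per step. The ratio $W/\mu$ therefore does not decrease in a fast step, and decreases by a factor of at most $1+\eta$ in step $t$. Hence

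$$\tau^k\|\tilde x^t\|\le(2+\eta)(1+\eta)\mu^k\le3\mu^k.$$

Altogether, $\|v^k\|\le7\mu^K+\sqrt N\,S$.

If no slow step precedes $k$, then $k<N$ and $\alpha_k\le3\exp(-\Lambda)$. Take $x^\circ=0$ and a subgradient with $\|\xi^\circ\|=h$. Then (4.15) gives $\|v^k\|\le\sqrt N\,S+3\exp(-\Lambda)h+\mu^K$. Summing over the fast steps proves the lemma. □

## 5 Convergence Rate

### 5.1 Proof of Theorem 1.1

Assume (4.12) for some $K\ge1$. By Lemma 4.2, Lemma 4.1 applies. From (3.4) and (4.13),

$$3\sum_je_j^K\le3\sum_je_j^0+\frac14\sum_iW_i^K+\frac14\sum_{k<K}\|\Delta\lambda^k\|_{E^k}^2.$$

Add this to (4.2), and use $\frac12\sum_iW_i^0+3\sum_je_j^0\le\epsilon$. The result is

$$\sigma_K\big(F(\bar x^K)-F(x^*)\big)+\frac14\sum_iW_i^K+\sum_je_j^K\le\epsilon+\sum_ir_i(\mu_i^K+U_i).$$

By Lemmas 4.3 and 4.4, the last sum is at most

$$C\big(N\Lambda+N^{3/2}\Lambda^{1/2}\big)\mathcal N+3N\exp(-\Lambda)H.$$

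Since $p\le C\Lambda$, we have $N\le C\Lambda^2$. For large $C_0$, condition (1.7) also gives $3N\exp(-\Lambda)H\le\epsilon$. Therefore

$$\sigma_K\big(F(\bar x^K)-F(x^*)\big)+\frac14\sum_iW_i^K+\sum_je_j^K\le2\epsilon+C\Lambda^{7/2}\mathcal N.\tag{5.1}$$

We now verify (4.12). Each of its ratios grows by a factor of at most 3 per iteration, so it holds for $K=1$. Suppose that it holds for $K$. The first term of (5.1) is nonnegative, so (5.1) and (4.14) bound all the ratios by

$$C\max\big\{(m+\ell)\Lambda^{7/2}(1+\mathcal N/\epsilon),\ \ell^2\Lambda^2\big\}\le C\Lambda^{7/2}\exp(2\Lambda/C_0).$$

Because $\Lambda\ge C_0\log2$, this is at most $\exp(\Lambda)/3$ when $C_0$ is large. Hence (4.12) holds for $K+1$.

Thus (5.1) holds throughout the run. Since $\sigma_K\ge K-\lceil N\Lambda\rceil$, we obtain

$$F(\bar x^K)-F(x^*)\le\frac{2\epsilon+C\Lambda^{7/2}\mathcal N}{K-\lceil N\Lambda\rceil}\qquad\text{for }K>\lceil N\Lambda\rceil.$$

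As $N\Lambda\le C\Lambda^3$, the iteration bound follows. The probability and the cost were established in Section 4.2 and Remark 3.1. □

### 5.2 A Lower Bound

We next ask whether a regrouping could need substantially fewer sequential phases. Given $\bar A=(\bar a_{ji})\in\mathbb R^{q\times m}$, consider constraints

$$\sum_i\bar a_{ji}x_i-y_j=0,\qquad j=1,\dots,q,\tag{5.2}$$

where $x_i,y_j\in\mathbb R^d$ are the blocks of the model.

A *linear splitting method* starts from the given blocks and zero multipliers. It may form arbitrary linear combinations of the vectors in $\mathbb R^d$ obtained so far, with adaptively chosen coefficients. In one *phase*, it solves any number of subproblems (1.2) in parallel, with such combinations as inputs. Its output blocks are also such combinations.

On (5.2), Algorithm 1 is of this type, with one phase per iteration, because its probe only selects scalar coefficients. So are the two algorithms of [6], with one phase per group. The proof below uses the usual alternating chain construction; compare [20].

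**Theorem 5.1.** *Let $\bar A$, $r_i\ge0$, $\rho_j>0$ and $K\ge1$ be arbitrary, and put*

$$\nu=\max_{|u_i|\le r_i}\sum_j\rho_j\Big|\sum_i\bar a_{ji}u_i\Big|.$$

*For $d=K+2$, there is a model with constraints (5.2) and a starting point such that $\|x_i^*-x_i^0\|=r_i$, $H=0$ and $\mathcal N\le7\nu$. On this model, the output of every linear splitting method after $K$ phases satisfies*

$$F-\min F\ge\frac\nu{K+2}\ge\frac{\mathcal N}{7(K+2)}.$$

**Proof.** Choose a maximizer $u$ with $|u_i|=r_i$, and put $t_j=\sum_i\bar a_{ji}u_i$. Let the functions of $x_i$ and $y_j$ be the indicators of

$$X=\{x\mid x(1)=x(2),\ x(3)=x(4),\dots\},$$

$$X_j'=\{y\mid y(1)=t_j/\sqrt d,\ y(2)=y(3),\ y(4)=y(5),\dots\},$$

respectively. Start from $x_i^0=0$ and $y_j^0=(t_j/\sqrt d,0,\dots,0)$. These points lie in their sets, so $H=0$.

The constant vectors $x_i^*=u_i\mathbf 1/\sqrt d$ and $y_j^*=t_j\mathbf 1/\sqrt d$ solve the model, so $\min F=0$. By Lemma 2.1 applied to $\operatorname{diag}(\rho_j)\bar A$, the blocks $x_i$ contribute at most $6\nu$ to $\mathcal N$. The blocks $y_j$ contribute at most $\sum_j\rho_j|t_j|=\nu$.

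If a vector is supported on the first $k\ge1$ coordinates, its projection onto $X$ or $X_j'$ is supported on the first $k+1$. After $K$ phases, every available vector therefore has last coordinate zero.

We may assume that the output blocks lie in their sets, since otherwise $F=+\infty$. Then $w_j=\sum_i\bar a_{ji}x_i$ lies in $X$, and the following sum telescopes:

$$\sum_{k=1}^d(-1)^{k-1}\big(y_j(k)-w_j(k)\big)=y_j(1)=t_j/\sqrt d.$$

By the Cauchy-Schwarz inequality, $\|w_j-y_j\|\ge|t_j|/d$. Multiplying by $\rho_j$ and summing gives $F\ge\nu/d$. □

The lower bound applies even if the distances are known. It counts sequential phases, not the total number of subproblems.

## 6 Some Special Cases

**The sum of the block distances.** Take $q=1$, with weight $\rho$. Suppose, as in [6], that each $A_i^TA_i$ is nonsingular. In the variables $(A_i^TA_i)^{1/2}x_i$, the subproblems become those used there, namely $\min\{\theta_i(x_i)+\frac\tau2\|A_ix_i-a\|^2\}$. In these variables,

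$$\mathcal N\le\rho\sum_i\|A_i(x_i^*-x_i^0)\|.$$

Beyond this sum, the number of blocks enters Theorem 1.1 only through logarithms.

For example, let $A_i=I$, and let two blocks have $r_i=1$ and the others $r_i=0$. Then $\mathcal N=2\rho$. On the other hand, (1.4) means $\beta\sum_i\tau_i^{-1}\le1$, so at least two blocks have $\tau_i\ge(m-1)\beta$. If these are the blocks that must move, then (1.5) is at least $\rho\sqrt{2(m-1)}/K$.

**All absolute norms at once.** Let $\|x\|_{\mathcal X}$ be any absolute norm of $(\|x_1\|,\dots,\|x_m\|)$, such as a weighted $l_p$ norm. Then

$$\mathcal N\le\|x^*-x^0\|_{\mathcal X}\,\max_{\|x\|_{\mathcal X}\le1}\sum_j\rho_j\|(Ax)_j\|.$$

A single run of Algorithm 1 therefore attains, up to its logarithmic factor, the operator-norm rate for every such norm.

**A gain over both the spectral and the entrywise bound.** Let $A=(I_\ell,\dots,I_\ell)$ have $\ell$ copies of the identity, with scalar blocks, $q=1$ and $\rho=1$. Suppose that in each row exactly one variable must move, by distance 1. Then $\mathcal N=\sqrt\ell$, whereas

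$$\|A\|\,\|x^*-x^0\|=\sum_i\|A_i\|r_i=\ell.$$

## 7 A Simplified Version with Fixed Prices

If cancellation in $A$ is not important and the initial slopes $h_i$ are known, the probe can be omitted. Let $A_{ji}$ be the submatrix in row group $j$ and block $i$, and put $c_i=\sum_j\|A_{ji}\|$. Assume that no row group of $A$ is zero.

**Algorithm 2: A deterministic version with fixed prices**

Fix $\alpha=1$ and $\mu_i=4c_i+h_i$. Start from $z=0$, $\lambda=0$ and $W_i=\epsilon/m$. At each iteration, set

$$e_j=\frac12\sum_i\|A_{ji}\|\frac{W_i}{\mu_i},$$

perform the prediction and correction steps, and put $W_i^+=\max\{1,J_i\}W_i$. Return the average $\bar x^K$ of the predictors.

This is the preconditioner of [17], applied after scaling block $i$ by the growing radius $W_i/\mu_i$.

**Theorem 7.1.** *Let $x^*$ minimize $F$, and suppose that $R=\sum_i(4c_i+h_i)r_i$ is positive and all $h_i$ are finite. For every $\epsilon>0$ and $K\ge1$, Algorithm 2 satisfies*

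$$F(\bar x^K)-F(x^*)\le\frac{3R\log(12mR/\epsilon)+\epsilon/2}K.$$

**Proof.** By the Cauchy-Schwarz inequality and $c_i\le\mu_i/4$,

$$\lambda^TAx\le\Big(2\sum_je_j\|\lambda_j\|^2\Big)^{1/2}\Big(\sum_i\frac{c_i\mu_i}{W_i}\|x_i\|^2\Big)^{1/2}\le\frac{\|\lambda\|_E\|x\|_D}{\sqrt2}.$$

Thus $\|M\|\le1/2$, and Lemma 4.1 applies. With $W=\sum_iW_i^K$, we also have $\sum_je_j^K\le W/8$.

Inequality (4.15) with $x^\circ=0$ gives $\|v_i\|\le c_i+h_i+\mu_i\le2\mu_i$. Since $\|\delta_i\|\le2c_i\le\mu_i/2$, it follows that $J_i\le5$. Using $J-1\le3\log J$ on $[1,5]$, we get $U_i\le3\mu_i\log(W_i^K/W_i^0)$. Hence (4.2) yields

$$K\big(F(\bar x^K)-F(x^*)\big)\le\frac\epsilon2+R+3R\log\frac{mW}\epsilon-\frac W4.$$

The right-hand side is largest at $W=12R$, which gives the assertion. □

## 8 Conclusions

For the model (1.1), with accuracy measured by (1.3), a fully parallel method can attain the optimally tuned bound (1.5) up to a polylogarithmic factor without knowing the distances of the blocks to a solution. It needs subdifferentiability at the starting point and a bound on the logarithm in (1.7). For constraints of the form (5.2) in sufficiently high dimension, no linear splitting method improves the worst-case number of phases by more than such a factor, however it regroups the variables.

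These results concern an averaged point and a prescribed accuracy. We have not proved convergence of the individual iterates, and we do not know the smallest possible power of the logarithm.
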